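# On the Price of Contrast: Noise Stability of Distance Metrics on Independent High Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance function for high dimensional data is expected to separate near points from far ones, and to give answers which survive noise. In this paper we determine the exact trade-off between these goals in two models with independent attributes and a query at the origin. We allow every sign-invariant norm with a transitive group of coordinate symmetries, together with its fractional versions. Each database entry stays visible with probability $\rho$, and stability is the fraction of the information about the nearest neighbor which remains. For $N$ uniform points, with $d\to\infty$ before $N\to\infty$, the best stability at relative contrast $d^{-\alpha}$ is $\rho$ for $\alpha\ge1/2$ and $\rho^{\lceil1/\alpha\rceil}$ for $\alpha<1/2$. For Beta$(a,\beta)$ attributes with $a\ge1$ and $\beta\ge2$, we treat all growing databases of size $e^{o(d)}$, measuring contrast at the ranks $N^\xi$, $0<\xi<1$. The best stability at contrast $(\log N/d)^\alpha$ is then $\rho^{\lceil1/(\alpha\beta)\rceil}$. Explicit norms attain these values.

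## 1 Introduction

Beyer et al. [2] showed that, for many high dimensional distributions, the nearest and farthest neighbors of a query are at almost the same distance. Aggarwal, Hinneburg and Keim [1] asked whether a good choice of metric can help. They proved that on uniform data the relative contrast of the $L_k$ distance improves as $k$ decreases, even below 1. They also observed experimentally that small $k$ is more robust to *noise masking*, in which random entries of the database are destroyed, and they saw the two effects as closely related. Contrast went on to serve as a design goal for distance functions [3].

The $L_k$ family is now well understood. Its concentration has been analyzed for general distributions [4], [5], and Tyukin et al. [7] give bounds which are uniform in $k$. Experiments indicate that higher contrast need not improve classification [6]. These results leave the underlying design question open. If we are free to invent a new distance, how much contrast can we obtain while keeping the nearest neighbor stable?

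We answer this question for *balanced* distances. These come from sign-invariant norms in which all attributes play the same role. As in [1], the attributes are independent and the query is the origin. If a fraction $\rho$ of the entries is visible, no distance retains more than a fraction $\rho$ of the information about the nearest neighbor. We prove the following.

- On uniform data with $N$ fixed, contrast of larger order than $d^{-1/k}$, for an integer $k\ge2$, lowers this bound to $\rho^{k+1}$ (Theorem 1). Thus *any* improvement on the order $d^{-1/2}$ of the Manhattan metric lowers it from $\rho$ to $\rho^3$.
- For Beta$(a,\beta)$ attributes with $a\ge1$, $\beta\ge2$, and $N\to\infty$ with $\log N=o(d)$, the bound $\rho^{k+1}$ holds for $k\ge1$ once the contrast at all ranks $N^\xi$ has larger order than $(\log N/d)^{1/(\beta k)}$ (Theorem 3).
- The thresholds and the bounds are attained as $N\to\infty$, provided that the masked positions are known (Theorem 4).

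The closest earlier result is the theorem of Benjamini, Kalai and Schramm [8], made quantitative by Keller and Kindler [9]. It says that a Boolean function with a small sum of squared influences is completely noise sensitive. Keller, Mossel and Sen [10] proved an analogue for Gaussian variables under Gaussian noise. One might therefore expect all stability to vanish as soon as the contrast exceeds $d^{-1/2}$. For the masking of real attributes this is false, and stability is lost in infinitely many separate steps.

The results in [8], [9], [10] are covariance bounds. For large databases we need an entropy bound with an exact constant, for events whose probability may be nearly exponentially small. Theorem 2 supplies it. For balls of high contrast under the above Beta laws, it improves the factor $\rho$ in Shearer's inequality [14] to $\rho^{k+1}$.

Our proofs build on several known ideas. Lemma 1 is a form of the level inequality for global sets of Keevash, Lifshitz, Long and Minzer [11]. Its proof, and the use of small sets of coordinates which boost an event, follow Bourgain [12]. We use Knothe's triangular transport [15], the convexity of entropy along transports [16], and Talagrand's formula for the entropy of a one-dimensional transport [17]. The extremal norms are modeled on the tribes function [18].

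Section 2 sets up the model and studies rare events under masking. Sections 3 and 4 prove the upper bounds for uniform data and for large databases. Section 5 gives the matching metrics, and Section 6 concludes.

## 2 Behavior of Rare Events under Noise Masking

Table 1 collects the notation.

**Table 1.** Notation

| Notation | Definition |
|---|---|
| $X^1,\dots,X^N$ | Points of $(0,1)^d$ whose coordinates are independent with law $F$ |
| $D_1\le\dots\le D_N$ | Their ordered distances to the origin |
| $J$ | Index of the nearest point |
| $RC_n$ | $(D_n-D_1)/D_1$; the relative contrast of [1] is $RC_N$ |
| $\rho\in(0,1)$ | Fixed probability that an entry is visible, independently of all else |
| $O$ | The visible entries and their positions |
| $\mathrm{Stab}$ | $I(J;O)/\log N$, where $I$ is mutual information |
| $\delta$ | $(\log N)/d$ |
| $\lesssim,\ \asymp$ | Inequality, equality up to constant factors |

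A norm is *balanced* if it is invariant under sign changes and under some transitive group of coordinate permutations. A *balanced distance* has the form
$$dist(x,0)=\big\|(|x_1|^f,\dots,|x_d|^f)\big\|^{1/f},$$
where $f\in(0,1]$ is fixed and the balanced norm may depend arbitrarily on $d$ and $N$. This includes all $L_k$ norms and all fractional metrics of [1]. Some symmetry is needed, since the first attribute alone has constant contrast and stability $\rho$ as $N\to\infty$.

We normalize $\|(1,\dots,1)\|=1$. A balanced norm is nondecreasing on the positive orthant, and averaging over the group gives
$$\|x\|\ge \frac1d\sum_i|x_i|.\tag{1}$$

In [1] masked entries are overwritten by random values. That database can be simulated from $O$, so our upper bounds apply to it too.

Stability has an operational meaning. Suppose that a list of at most $L$ candidates, computed from $O$, contains $J$ with probability at least $1-p$. Fano's inequality gives
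$$\log L\ge(1-\mathrm{Stab}-p)\log N-\log2.\tag{2}$$
Also, for independent entries $x_1,x_2,\dots$ and a set $S$ of positions, $I(J;x_S)\le\sum_{i\in S}I(J;x_i\mid x_{<i})$. Averaging over $S$ gives Shearer's bound
$$\mathrm{Stab}\le\rho.\tag{3}$$

In the rest of this section, $W=(W_1,\dots,W_n)$ has independent finite-valued coordinates. The set $S\subseteq[n]$ is independent of $W$ and contains each index independently with probability $\rho$. We write $g=\sum_Tg_T$ for the orthogonal Hoeffding decomposition [13], where
$$g_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}E[g\mid W_U].$$
It satisfies $E\big(E[g\mid S,W_S]\big)^2=\sum_T\rho^{|T|}\|g_T\|_2^2$.

**Lemma 1.** *Let $g$ be the indicator of an event $B$ determined by $W$. If $P(B\mid W_U)\le\gamma$ for all $|U|\le j$, then $\sum_{|T|=j}\|g_T\|_2^2\le9^j\gamma^{1/3}P(B)$.*

A proof is given in the Appendix.

Call an event $\mathcal E$ *$(k,\gamma)$-rare* if it is determined by $(S,W_S)$ and $P(\mathcal E\mid W_T)\le\gamma$ for all $|T|<k$. The next lemma says that such an event essentially requires $k$ particular coordinates to be visible.

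**Lemma 2.** *For $k\ge1$ and $\eta>0$ there is $\gamma=\gamma(k,\rho,\eta)>0$ such that every $(k,\gamma)$-rare event satisfies*
$$P\big[P(\mathcal E\mid W)>\rho^k+\eta\big]\le\eta P(\mathcal E).$$

*Proof.* Let $B$ be the event on the left and $b=P(B)$, and suppose that $b>\eta P(\mathcal E)$. By Cauchy–Schwarz, every event $A$ satisfies
$$P(A\cap\mathcal E)\le\sqrt{b/\eta}\;\|P(A\mid S,W_S)\|_2.\tag{4}$$
Choose a large integer $\ell\ge k$. Then choose $\gamma_\ell>\gamma_{\ell-1}>\dots>\gamma_0>0$ in this order, each sufficiently small in terms of the earlier choices, and take $\gamma<\eta\gamma_0$.

Call a set $T$ with $|T|\le\ell$ *heavy* if $P(B\mid W_T)\ge\gamma_{|T|}$. Call it *minimal* if it is heavy and no proper subset is heavy. Both properties depend only on $W_T$. Since $1_B\le P(\mathcal E\mid W)/\eta$, heavy sets have at least $k$ elements.

Let $B'$ be the part of $B$ on which there is no heavy set. Then $P(B'\mid W_T)\le\gamma_\ell$ for $|T|\le\ell$. Lemma 1 gives
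$$\|P(B'\mid S,W_S)\|_2^2\le(\rho^\ell+9^{\ell+1}\gamma_\ell^{1/3})\,b.$$
By (4) and the choice of constants, $P(B'\cap\mathcal E)\le\eta b/3$.

On $B\setminus B'$ select a minimal set $T(W)$. The part of $B\setminus B'$ on which $T(W)\subseteq S$ has probability at most $\rho^kb$.

Let $A_j$ be the part on which $|T(W)|=j$ and $T(W)\not\subseteq S$. Since $A_j\subseteq B$,
$$\|P(A_j\mid S,W_S)\|_2^2\le\sum_{|T|=j}E\big[1_{\{T\text{ minimal},\,T\not\subseteq S\}}P(B\mid S,W_S)\big].$$
Conditioning a summand on $(S,W_T)$ replaces its last factor by $P(B\mid W_{S\cap T})$. This is below $\gamma_{j-1}$, by minimality. Furthermore, when $T$ is minimal,
$$(1_B)_T\ge\gamma_j-2^j\gamma_{j-1}\ge\gamma_j/2.$$
Orthogonality therefore gives $\sum_{|T|=j}P(T\text{ minimal})\le4b/\gamma_j^2$. The squared norm above is thus at most $4b\gamma_{j-1}/\gamma_j^2$, and (4) gives $P(A_j\cap\mathcal E)\le\eta b/(3\ell)$.

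Adding up, $P(B\cap\mathcal E)\le(\rho^k+2\eta/3)b$. This contradicts the definition of $B$. ∎

We now turn this into a strengthening of Jensen's inequality. Let $\mathcal K$ be a set of functions closed under averaging, and let $C:\mathcal K\to[0,\infty]$ satisfy Jensen's inequality. Let $\tau$ be a random element of $\mathcal K$ with $EC(\tau)<\infty$, such that $S$ is independent of $(\tau,W)$. Put $\bar\tau=E[\tau\mid S,W_S]$.

**Lemma 3.** *Suppose that for all $\tau_0\in\mathcal K$ and $0<\theta\le1/2$,*
$$C\big((1-\theta)\tau_0+\theta\tau\big)\le K\,C(\tau_0)+K\theta^{3/2}C(\tau).\tag{5}$$
*For $k\ge1$ and $\eta>0$ there is $\gamma=\gamma(k,\rho,\eta,K)>0$ such that every $(k,\gamma)$-rare event satisfies*
$$E[C(\bar\tau)1_{\mathcal E}]\le(\rho^k+\eta)\,EC(\tau).$$

*Proof.* Let $A=\{C(\bar\tau)\ge\theta^2C(\tau)\}$, and condition on $(S,W_S)$. On $A$ take the function $\tau$ with weight 1. Off $A$ take the function $(1-\theta)\bar\tau+\theta\tau$ with weight $1/\theta$. The weighted mean is $\bar\tau$, and the total weight is at least 1. Jensen's inequality and (5) give
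$$C(\bar\tau)\le E\big[(1_A+2K\sqrt\theta)\,C(\tau)\mid S,W_S\big].$$

For $j\in\mathbb Z$ let $\mathcal E_j=\mathcal E\cap\{C(\bar\tau)\ge\theta^22^j\}$, which is also $(k,\gamma)$-rare. When $2^j\le C(\tau)<2^{j+1}$, the event $A\cap\mathcal E$ implies $\mathcal E_j$. Moreover $P(\mathcal E_j\mid\tau,W)=P(\mathcal E_j\mid W)$. Lemma 2 with parameter $\eta'$ now yields
$$E[1_{A\cap\mathcal E}C(\tau)]\le(\rho^k+\eta')EC(\tau)+\eta'\sum_j2^{j+1}P(\mathcal E_j).$$
The last sum is at most $4\theta^{-2}EC(\bar\tau)\le4\theta^{-2}EC(\tau)$. Choose first $\theta$ and then $\eta'$ small. ∎

## 3 Balanced Distances on Uniform Data

We begin with the setting of [1].

**Theorem 1.** *Let $F$ be uniform, and fix integers $N\ge2$ and $k\ge2$. If a sequence of balanced distances satisfies $d^{1/k}RC_N\to\infty$ in probability, then*
$$\limsup_{d\to\infty}\mathrm{Stab}\le\rho^{k+1}.$$

*Proof.* Let $\Lambda(x)=\|(x_1^f,\dots,x_d^f)\|$. By (1), all $\Lambda(X^j)$ exceed $1/4$ with probability tending to 1. Hence there is $\Delta=\Delta_d\le1$ such that $d\Delta^k\to\infty$ and
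$$P\big[\max_j\Lambda(X^j)-\min_j\Lambda(X^j)\le\Delta\big]\to0.$$
This probability is at least $q^N$, where $q=\sup_rP[r\le\Lambda(X^1)\le r+\Delta]$. So $q\to0$.

Write $\mathrm{osc}_i$ for the oscillation of a function in its $i$th variable, the others being fixed. Let $X$ be uniform and $Z=(X_i^f)_i$. Then $E\,\mathrm{osc}_i\Lambda$ is the expected $i$th partial derivative of the norm at the point $Z$ with $Z_i$ replaced by $X_i$. Since $X_i\le Z_i$, convexity bounds it by the expected derivative at $Z$. The partial derivatives sum to at most $\|(1,\dots,1)\|=1$. By transitivity, $E\,\mathrm{osc}_i\Lambda\le1/d$.

*Smoothing.* Regard the database as $n=Nd$ independent variables. Put $g_0=N1_{\{J=1\}}$ and $\mathrm{Ent}\,g=E[g\log g]-Eg\log Eg$. By symmetry,
$$I(J;O)=E_S\,\mathrm{Ent}\,E[g_0\mid X_S],\qquad \mathrm{Ent}\,g_0=\log N.$$
Fix $\eta\in(0,1)$ and let
$$\Gamma=\min_{j\ge2}\Lambda(X^j)-\Lambda(X^1),\qquad g_1=\eta+N\min(1,\Gamma_+/\Delta).$$
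Then $\|g_1-g_0\|_1\le\eta+Nq$. The function $g_1$ is monotone in each variable, and $E\,\mathrm{osc}_ig_1\le\iota:=N/(d\Delta)$.

Divide $(0,1)$ into $M=\lceil N^2/(\eta\Delta)\rceil$ equal cells. Let $W_i$ be the midpoint of the cell containing the $i$th variable, and put $g=E[g_1\mid W]$. Averaging one variable at a time gives $\|g-g_1\|_1\le n\iota/M\le\eta$. The function $g$ inherits the monotonicity and the oscillation bounds.

*Chain rule.* Let $\tau_i(\cdot)=E[g\mid W_{<i},W_i=\cdot\,]$ and $\bar\tau_i=E[\tau_i\mid S,W_{S\cap[i-1]}]$. Let $C$ be the functional Ent on $\mathcal K=[\eta,N+\eta]^M$, with uniform weights on the cells. Then
$$\mathrm{Ent}\,g=\sum_iEC(\tau_i),\qquad E_S\,\mathrm{Ent}\,E[g\mid W_S]=\rho\sum_iEC(\bar\tau_i).\tag{6}$$
On $\mathcal K$ the convex functional $C$ lies between $\mathrm{Var}/(2N+2)$ and $\mathrm{Var}/(2\eta)$. So (5) holds with $K=K(N,\eta)$.

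Let $\ell_i(\tau)=\pm E[\tau(W_i)(1-2W_i)]$, with the plus sign if $g$ is nonincreasing in $W_i$. For a single step in the corresponding direction, $E|\tau-E\tau|=2\ell_i(\tau)$. Up to a constant, $\bar\tau_i$ is a nonnegative combination of such steps. Hence
$$\mathrm{Var}\,\bar\tau_i\le2\ell_i(\bar\tau_i)\,\mathrm{osc}\,\bar\tau_i.$$
Put $\zeta=\eta^2/N^2$ and $\mathcal E_i=\{\ell_i(\bar\tau_i)>\zeta\Delta\}$. It follows that
$$\sum_iE[C(\bar\tau_i)1_{\mathcal E_i^c}]\le n\zeta\Delta\iota/\eta=\eta.\tag{7}$$

*The events $\mathcal E_i$ are rare.* For $U\subseteq[i-1]$ let $e_U=E[g\cdot(1-2W_i)\mid W_U]$. We have $|e_\emptyset|\le\iota$. For $j\in U$,
$$|e_U-e_{U\setminus j}|\le E[\mathrm{osc}_jg\mid W_{U\setminus j}]\le\iota M^{|U|-1}.$$
So $|e_U|\le k\iota M^{k-2}$ when $|U|<k$. For $T\subseteq[i-1]$ we have $E[\ell_i(\bar\tau_i)\mid S,W_T]=|e_{S\cap T}|$. If $|T|<k$, Markov's inequality gives
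$$P(\mathcal E_i\mid W_T)\le\frac{k\iota M^{k-2}}{\zeta\Delta}=O\Big(\frac1{d\Delta^k}\Big)\to0,$$
uniformly in $i$ and $T$.

For large $d$, Lemma 3 applied to $W_{<i}$, together with (6) and (7), shows that
$$E_S\,\mathrm{Ent}\,E[g\mid W_S]\le\rho(\rho^k+\eta)\,\mathrm{Ent}\,g+\eta.$$
Finally, $\|g-g_0\|_1\le2\eta+o(1)$, and $t\log t$ is uniformly continuous on $[0,N+1]$. Let $d\to\infty$ and then $\eta\to0$. ∎

In particular, if the contrast decays more slowly than every power of $d$, then $I(J;O)\to0$. By Pinsker's inequality, no method then finds the nearest neighbor with probability above $1/N+o(1)$, however small the fixed masking probability is.

## 4 Large Databases

When $N$ grows, the ball which reaches the nearest neighbor has probability about $1/N$, and the constants in Section 3 are no longer bounded. We will use the convexity of the ball to remove this dependence.

In this section $F$ is Beta$(a,\beta)$ with $a\ge1$ and $\beta\ge2$. The case Beta$(1,2)$ is the law of the absolute difference of two independent uniform numbers. We replace each attribute by its $f$th power, so that the distance becomes a norm. We keep the name $F$ for the new law and rename $a/f$ as $a$. The new density $w=e^{-V}$ is proportional to $x^{a-1}(1-x^{1/f})^{\beta-1}$, so
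$$w(x)\asymp x^{a-1}(1-x)^{\beta-1},\qquad V''(x)\asymp\frac{a-1}{x^2}+\frac1{(1-x)^2}.\tag{8}$$
Only (8) is used below, and implied constants depend only on $F$.

We write KL for relative entropy. For probability laws $P,Q$ and any event $A$, the Pinsker and Hellinger bounds give
$$|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P\|Q)},\qquad\big|\sqrt{P(A)}-\sqrt{Q(A)}\big|\le\sqrt{\mathrm{KL}(P\|Q)}.\tag{9}$$

Let $R$ be the quantile function of $F$. Let $\mathcal K$ consist of the locally absolutely continuous maps $\tau:(0,1)\to(0,1)$ with $\tau\le R$ and $\tau'>0$ almost everywhere. This set is closed under averaging. For $U$ uniform on $(0,1)$, define
$$C(\tau)=\mathrm{KL}\big(\text{law of }\tau(U)\,\|\,F\big).$$

**Lemma 4.** *The functional $C$ satisfies Jensen's inequality on $\mathcal K$. If $\tau$ is the quantile function of a density $pw$ with $p$ nonincreasing and log-concave, then $\tau\in\mathcal K$ and (5) holds with $K=K(F)$.*

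The proof is in the Appendix. The next lemma lets us work with finitely many quantiles.

**Lemma 5.** *Let $\tau\in\mathcal K$, $0<m\le c\le1/25$ with $1/m$ an integer, and $h=4\sqrt c$. For $u\in(0,1)$ put $b(u)=h+(1-h)m\lfloor u/m\rfloor$.*

*(a) If $C(\tau)\le c$, then $R(u)\le\tau(b(u))+K_0c^{1/\beta}$, where $K_0=K_0(F)$.*

*(b) We have $\tau((1-m)u)\le\tau(b(u))$. The law of $\tau((1-m)U)$ has relative entropy at most $(\sqrt{C(\tau)}+\sqrt m)^2/(1-m)$ with respect to $F$.*

*Proof.* (a) Write $\tau(b(u))=R(t)$. Since $b(u)\ge u+h(1-u)-m$, the first bound in (9) gives
$$t\ge u+h(1/2-u)\ge\min(u,1/2).$$
If $t\ge u$ we are done. Otherwise $1/2\le t<u$, and the second bound gives $\sqrt{1-t}\le\sqrt{1-u}+2\sqrt c$. By (8), the derivative of $v\mapsto R(1-v^2)$ is $O(v^{2/\beta-1})$ for $v^2\le1/2$. As $\beta\ge2$, this map is Hölder with exponent $2/\beta$, which proves (a).

(b) We have $(1-m)u\le m+(1-m)m\lfloor u/m\rfloor\le b(u)$, because $m\le h$.

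Let $p$ be the density of $\tau(U)$ relative to $F$. Let $A=(\tau(1-m),1)$ and $\varphi=F(A)$. Jensen's inequality gives $\int_Ap\log p\,dF\ge m\log(m/\varphi)$, and (9) gives $\sqrt\varphi\le\sqrt m+\sqrt{C(\tau)}$. Therefore
$$\int_{A^c}p\log p\,dF\le C(\tau)+2\sqrt{mC(\tau)}.$$
The required entropy is this integral divided by $1-m$, plus $-\log(1-m)\le m/(1-m)$. ∎

We can now prove the main inequality. For a balanced norm let
$$G(r)=F^d\{\|x\|\le r\},\qquad H(r)=-\log G(r).$$
Let $\nu$ be $F^d$ conditioned on $\|x\|\le r$, and let $\nu_S$ be its marginal on $S$. Put $\Phi_r(S)=\mathrm{KL}(\nu_S\|F^S)$, so that $\Phi_r([d])=H(r)$.

**Theorem 2.** *Let $F$ satisfy (8) with $a\ge1$ and $\beta\ge2$, and fix an integer $k\ge1$. Let $S$ contain each coordinate independently with probability $\rho$. For every balanced norm and all $r,\varepsilon\in(0,1)$,*
$$E\,\Phi_r(S)\le\big(\rho^{k+1}+o(1)\big)H(r)+\big(H(r)-H(r+\varepsilon)\big).$$
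*Here $o(1)\to0$ as $H(r)/(d\varepsilon^{\beta k})\to0$, uniformly in the norm, $d$, $r$ and $\varepsilon$.*

*Proof.* Write $H=H(r)$ and $\Phi=\Phi_r$. Fix $\eta\in(0,1)$ and $t\in(\sqrt\rho,1)$, and set
$$\sigma=\frac\rho{t^2},\qquad c=\Big(\frac\varepsilon{K_0+5}\Big)^\beta,\qquad \frac1m=\Big\lceil\frac1{\eta^2c}\Big\rceil,\qquad h=4\sqrt c.$$
Let $\gamma=\gamma(k,\sigma,\eta,K)$ come from Lemmas 3 and 4, and put $\lambda=\gamma cm^{k-1}$. For fixed $\eta$ and $t$, the number $\lambda$ has order $\varepsilon^{\beta k}$.

*Step 1: the entropy is spread over the coordinates.* For $i\notin P$ let $\kappa_i(P)=\Phi(P\cup i)-\Phi(P)$. This is the expected relative entropy, with respect to $F$, of the $\nu$-conditional law of $x_i$ given $x_P$. By convexity it increases with $P$.

Let $P_t$ be a random set of density $t$. The derivative of $E\Phi(P_t)$ in $t$ is $\sum_iE\kappa_i(P_t\setminus i)$. It is nondecreasing, so it is at most $H/(1-t)$. By transitivity each term is at most $H/((1-t)d)$.

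Let $S'$ be the intersection of two independent copies of $P_t$, and put $\kappa_i^*=\kappa_i(S'\cap[i-1])$. Then $\kappa_i^*$ is bounded by each of two independent copies of $\kappa_i(P_t\setminus i)$. Hence
$$\sum_iE\big[\kappa_i^*1_{\{\kappa_i^*>\lambda\}}\big]\le\frac1\lambda\sum_iE(\kappa_i^*)^2\le\frac{H^2}{(1-t)^2d\lambda}=o(H).\tag{10}$$
Also $\sum_{i\in S'}\kappa_i^*=\Phi(S')\le H$. We generate $S$ by keeping each element of $S'$ with probability $\sigma$. Until the last step, $S'$ is fixed.

*Step 2: generating $\nu$ from independent variables.* Independently for $i\in S'$, take $U_i$ uniform and put $W_i=\lfloor U_i/m\rfloor$. Given $U_i$, let $s_i$ be uniform on $(0,h)$ with probability $h$, and otherwise uniform on $[b(U_i),b(U_i)+(1-h)m]$. The $s_i$ are independent and uniform on $(0,1)$.

In increasing order of $i\in S'$, define $Y_i=\tau_i(s_i)$. Here $\tau_i$ is the quantile function of the $\nu$-conditional law of $x_i$, given that the earlier coordinates in $S'$ equal the earlier $Y_j$. Then $Y$ has law $\nu_{S'}$, and $EC(\tau_i)=\kappa_i^*$.

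Put $g_P^r(x_P)=F^d(\|x\|\le r\mid x_P)$. This function is nonincreasing. It is also log-concave, by Prékopa's theorem that marginals of log-concave functions are log-concave [19]. So Lemma 4 applies to each $\tau_i$.

*Step 3: averaging over the masked coordinates.* Let
$$\bar\tau_i=E[\tau_i\mid S,W_{S\cap[i-1]}],\qquad\mathcal E_i=\{C(\bar\tau_i)>c\},\qquad\bar Y=E[Y_S\mid S,W_S].$$
For $i\in S$ we have $\bar Y_i\ge(1-h)\bar\tau_i(b(U_i))\ge\bar\tau_i(b(U_i))-h$. Define
$$Z_i=\begin{cases}\bar\tau_i((1-m)U_i)&\text{on }\mathcal E_i,\\ R(U_i)&\text{otherwise.}\end{cases}$$
By Lemma 5, $Z_i\le\bar Y_i+h+K_0c^{1/\beta}\le\bar Y_i+\varepsilon$. Monotonicity and the triangle inequality then give $g_S^{r+\varepsilon}(Z)\ge g_S^r(\bar Y)$.

Fix $S$, and let $\pi_S$ be the law of $Z=(Z_i)_{i\in S}$. Then
$$\Phi(S)-H=E\log g_S^r(Y_S)\le E\log g_S^r(\bar Y)\le E\log g_S^{r+\varepsilon}(Z)\le\mathrm{KL}(\pi_S\|F^S)-H(r+\varepsilon).\tag{11}$$
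The first inequality is log-concavity. The last is the variational inequality $\int\log g\,d\pi\le\mathrm{KL}(\pi\|\mu)+\log\int g\,d\mu$.

*Step 4: the entropy of $Z$.* The earlier $U_j$ determine both $\bar\tau_i$ and the earlier $Z_j$, and they are independent of $U_i$. The chain rule, the convexity of KL and Lemma 5(b), with $m\le\eta^2c$, give
$$\mathrm{KL}(\pi_S\|F^S)\le\frac{1+\eta}{1-\eta}\sum_{i\in S}E[C(\bar\tau_i)1_{\mathcal E_i}\mid S].$$
Suppose that $\kappa_i^*\le\lambda$. Then $P(\mathcal E_i)\le\lambda/c=\gamma m^{k-1}$. Every value of $W_T$ has probability $m^{|T|}$, so $\mathcal E_i$ is $(k,\gamma)$-rare. Lemma 3, with $\sigma$ in place of $\rho$, gives
$$E[C(\bar\tau_i)1_{\mathcal E_i}]\le(\sigma^k+\eta)\kappa_i^*.$$
For the other $i$ we use Jensen's bound $\kappa_i^*$.

The event $i\in S$ has probability $\sigma$ and is independent of $\bar\tau_i$. Averaging over $S'$ and using (10), we obtain
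$$E\,\mathrm{KL}(\pi_S\|F^S)\le\frac{1+\eta}{1-\eta}\big(\sigma(\sigma^k+\eta)+o(1)\big)H.$$
Insert this into (11). Since $\eta$ can be arbitrarily small and $t$ arbitrarily close to 1, the theorem follows. ∎

The term $H(r)-H(r+\varepsilon)$ is small precisely when enlarging the ball admits few new points, that is, when the contrast is high.

**Theorem 3.** *Let the attributes be Beta$(a,\beta)$ with $a\ge1$ and $\beta\ge2$. Let $N\to\infty$ and $\delta\to0$, and fix an integer $k\ge1$ and $\xi\in(0,1)$. If a sequence of balanced distances satisfies $RC_{\lceil N^\xi\rceil}/\delta^{1/(\beta k)}\to\infty$ in probability, then*
$$\limsup\mathrm{Stab}\le\rho^{k+1}+\xi.$$

*Proof.* Taking $f$th powers preserves the hypothesis, so we work with a norm as above. The numbers $G(D_j)$ are uniform order statistics.

By symmetry, $I(J;O)$ is the relative entropy of the law of $O$ given $J=1$ with respect to the law of $O$. Apply the chain rule, starting with the first point. Given $J=1$ and $D_2=r$, this point has law $F^d$ conditioned on $\|x\|\le r$. By convexity it contributes at most $E\Phi_{D_2}(S)$. Given $J=1$ and $X^1$, the other points are merely conditioned to be farther away. By convexity and data processing they contribute at most $-(N-1)E\log(1-G(D_1))<1$. Thus
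$$I(J;O)\le1+E\,\Phi_{D_2}(S).\tag{12}$$

By (1), Hoeffding's inequality and $\delta\to0$, the distance $D_1$ exceeds a positive constant with probability tending to 1. Let $n=\lceil N^\xi\rceil$. The hypothesis then provides $\varepsilon=\varepsilon_d\in(0,1)$ with $\delta/\varepsilon^{\beta k}\to0$ and $P[D_n>D_1+\varepsilon]\to1$.

Fix $L>1$ and let $G(r_L)=L/N$. We have $P[D_1\ge r_L]\to e^{-L}>0$ and $P[G(D_n)\le2n/N]\to1$. These three events eventually intersect, which forces
$$G(r_L+\varepsilon)\le2n/N.$$
Whenever $1/L\le NG(r)\le L$, it follows that $H(r)=\log N+O(1)$ and $H(r)-H(r+\varepsilon)\le\xi\log N+O(1)$. For these $r$, Theorem 2 gives
$$E\Phi_r(S)\le(\rho^{k+1}+\xi+o(1))\log N.$$

For other $r$ we use $\Phi_r(S)\le H(r)\le\log N+|\log NG(r)|$. Since $G(D_2)$ is Beta$(2,N-1)$, the mean of $|\log NG(D_2)|$ is bounded. So these radii contribute $O(1)+O(\log N/\log L)$ to (12). Let $L\to\infty$. ∎

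## 5 Block Distance Metrics

We now show that the bounds are attained. For $d$ a multiple of $k$, split the attributes into blocks of size $k$ and define the balanced norm
$$\|x\|_{[k]}=\max_{\text{blocks }B}\ \frac1k\sum_{i\in B}|x_i|.$$
We say that a contrast has *order at least* $\varepsilon_d$ if its ratio to $\varepsilon_d$ is bounded away from zero in probability.

**Theorem 4.** *Let the attributes be Beta$(a,\beta)$ with $a,\beta\ge1$, and use the norm $\|\cdot\|_{[k]}$ with $k$ fixed.*

*(a) If $N\to\infty$ and $\delta\to0$, then $RC_{\lceil N^\xi\rceil}$ has order at least $\delta^{1/(\beta k)}$ for every $\xi\in(0,1)$, and $\liminf\mathrm{Stab}\ge\rho^k$.*

*(b) For fixed $N\ge2$, $RC_N$ has order at least $d^{-1/(\beta k)}$. Moreover $\liminf_{N}\liminf_{d}\mathrm{Stab}\ge\rho^k$.*

*Proof.* Call one minus the mean of a block its *depth*. By convolution, the depth has density $\asymp u^{\beta k-1}$ for small $u$. Its distribution function $\psi$ therefore satisfies, for small $u'<u$,
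$$u-u'\gtrsim\big(\psi(u)-\psi(u')\big)\,\psi(u)^{1/(\beta k)-1}.\tag{13}$$
Put $u_j=1-D_j$, so that $RC_j\ge u_1-u_j$. The numbers $(1-\psi(u_j))^{d/k}$ are uniform order statistics. In case (a) this gives $\psi(u_1)\sim k\delta$ and $\psi(u_{\lceil N^\xi\rceil})\sim(1-\xi)k\delta$ in probability. In case (b), $(d/k)\psi(u_1)$ and $(d/k)\psi(u_N)$ converge jointly to the maximum and minimum of $N$ independent exponentials. Both contrast claims follow from (13).

For the stability in (a), fix $\eta\in(0,1)$ and choose $u$ with $(d/k)\psi(u)=(1-\eta)\log N$. List the points which have no fully visible block of depth below $u$.

A point has no block at all of depth below $u$ with probability $N^{-(1-\eta)+o(1)}$. So with probability tending to 1 the nearest neighbor has none, and it is listed. On the other hand, each point is listed with probability
$$(1-\rho^k\psi(u))^{d/k}\le N^{-(1-\eta)\rho^k}.$$
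With probability tending to 1 the list therefore has at most $N^{1-(1-\eta)\rho^k+\eta}$ members. Apply (2) and let $\eta\to0$.

If the stability claim in (b) failed, a diagonal sequence would contradict (a). ∎

**Corollary 1.** *Fix $\alpha>0$. In each case below, let $d$ run through the multiples of the stated exponent of $\rho$.*

*(a) Let $F$ be uniform. Consider sequences of balanced distances for which $RC_N$ has order at least $d^{-\alpha}$ for every fixed $N\ge2$. The largest possible value of $\limsup_N\limsup_d\mathrm{Stab}$ is $\rho$ if $\alpha\ge1/2$, and $\rho^{\lceil1/\alpha\rceil}$ if $\alpha<1/2$.*

*(b) Let $F$ be Beta$(a,\beta)$ with $a\ge1$, $\beta\ge2$, and let $N\to\infty$, $\delta\to0$. Consider sequences of balanced distances for which $RC_{\lceil N^\xi\rceil}$ has order at least $\delta^\alpha$ for every $\xi\in(0,1)$. The largest possible value of $\limsup\mathrm{Stab}$ is $\rho^{\lceil1/(\alpha\beta)\rceil}$.*

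*Proof.* Let $\kappa$ be the stated exponent. If $\kappa=1$, the upper bound is (3). Otherwise apply Theorem 1 or Theorem 3 with $k=\kappa-1$, letting $\xi\to0$ in the latter. By Theorem 4 the norm $\|\cdot\|_{[\kappa]}$ attains the bound, except in case (a) with $\alpha\ge1/2$.

In that case use the Manhattan metric. As $d\to\infty$, the standardized sums of all entries and of the visible entries of point $j$ converge to standard normals $T_j$ and $A_j$ with correlation $\sqrt\rho$. In particular $RC_N$ has order $d^{-1/2}$. As $N\to\infty$ we have $T_J\sim-\sqrt{2\log N}$ in probability, while $A_J-\sqrt\rho\,T_J$ is normal with variance $1-\rho$. So the list $\{j:A_j\le-\sqrt{2(1-\eta)\rho\log N}\}$ contains $J$ with probability tending to 1. Its expected size is at most $N^{1-(1-\eta)\rho}$, and (2) finishes the proof as before. ∎

Table 2 shows the first steps of the trade-off.

**Table 2.** Best stability at a given order of contrast, in the limits of Corollary 1

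| Uniform: contrast | Stability | Beta(1,2): contrast | Stability |
|---|---|---|---|
| $d^{-1/2}$ | $\rho$ | $\delta^{1/2}$ | $\rho$ |
| $d^{-1/3}$ | $\rho^3$ | $\delta^{1/4}$ | $\rho^2$ |
| $d^{-1/4}$ | $\rho^4$ | $\delta^{1/6}$ | $\rho^3$ |

## 6 Conclusions and Summary

We determined how much noise stability is compatible with a given order of contrast, over all balanced distances, in two models with independent attributes. True norms can slow the decay of contrast to an arbitrarily small power of the dimension. The loss of stability is then at least what it would be if the distance depended on the joint values of groups of attributes, each of which is useless once one member is masked. In these models, contrast alone is therefore not a sufficient criterion for choosing a metric.

For uniform data our bounds beyond (3) let $d\to\infty$ with $N$ fixed. The argument for large databases needs the density to vanish at the far endpoint, and the uniform case with $N$ and $d$ growing together remains open. We have also not treated a random query shared by all points.

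## Appendix

**Proof of Lemma 1.** Let $v=\sum_{|T|=j}g_T$. For a constant $x$, a centered variable $Y$ and an independent random sign $\epsilon$,
$$E(x+Y/2)^4\le E\big(x+\epsilon(Y-Y')/2\big)^4\le E(x+\epsilon Y)^4,$$
where $Y'$ is an independent copy of $Y$. Applying this in each coordinate gives
$$\|2^{-j}v\|_4\le\Big\|\sum_{|T|=j}g_T\prod_{i\in T}\epsilon_i\Big\|_4.$$
Bonami's lemma [13] states that $Ep^4\le9^j(Ep^2)^2$ for a polynomial $p$ of degree $j$ in random signs. Hence
$$Ev^4\le144^jE\Big(\sum_{|T|=j}g_T^2\Big)^2\le144^j\sum_{|T|=j}\sum_{U\subseteq T}E\Big[g_T^2\sum_{T'\supseteq U}E[g_{T'}^2\mid W_U]\Big],$$
where the pairs $T,T'$ have been grouped by $U=T\cap T'$.

By conditional orthogonality, the inner sum equals $E[(L_Ug)^2\mid W_U]$. Here $L_Ug=\sum_{U'\subseteq U}(-1)^{|U'|}E_{U'}g$, and $E_{U'}$ integrates out $W_{U'}$. Since $0\le g\le1$, we have $(L_Ug)^2\le2^{|U|}\sum_{U'}E_{U'}g$. So the inner sum is at most $4^{|U|}\gamma$, and $Ev^4\le720^j\gamma Ev^2$.

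Hölder's inequality gives $Ev^2=E[gv]\le P(B)^{3/4}(Ev^4)^{1/4}$. Thus $(Ev^2)^3\le720^j\gamma P(B)^3$, and $720<9^3$. ∎

**Proof of Lemma 4.** Let $\chi(z)=z-1-\log z$. A change of variables gives $C(\tau)=\int_0^1(V(\tau)-\log\tau')\,ds$. The function $(\tau-R)w(R)$ vanishes at both endpoints, since $0<\tau\le R$, $w$ is bounded and $w(1)=0$. Adding its derivative to the integrand gives
$$C(\tau)=\int_0^1\big[V(\tau)-V(R)-V'(R)(\tau-R)+\chi(\tau'w(R))\big]\,ds.$$
The integrand is nonnegative and convex in $(\tau,\tau')$, which proves Jensen's inequality. By (8),
$$C(\tau)\asymp\int_0^1\big[(a-1)\chi(z_1)+\chi(z_2)+\chi(z_3)\big]\,ds,\tag{14}$$
where
$$z_1=\frac\tau R,\qquad z_2=\frac{1-\tau}{1-R},\qquad z_3=\tau'w(R).$$
Each $z_j$ is affine in $\tau$, and $z_1\le1\le z_2$.

Now let $\tau$ be the quantile function of $g=pw$. Since $p$ is nonincreasing, $\tau\le R$. Also $\tau'=1/g(\tau)$ is positive and locally bounded. So $\tau\in\mathcal K$.

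*We first show that $z_3\lesssim z_2$.* The function $g\circ\tau$ is concave, since its derivative is $(\log g)'\circ\tau$. The same holds for $w\circ R$.

If $s\ge1/2$, concavity gives $g(\tau(s'))\le2g(\tau(s))$ for $s'\ge s$, and so $1-s\le2g(\tau)(1-\tau)$. By (8), $w(R)\lesssim(1-s)/(1-R)$. The claim follows in this case.

If $s<1/2$, we use $s/p(0+)\le F(\tau)\le s$. Concavity of $w\circ R$ gives $w(\tau)\ge w(R)/p(0+)$, so $z_3\le p(0+)/p(\tau)=:e^L$. Suppose that $L\ge1$. Log-concavity gives $p(\tau/2)\ge e^{L/2}p(\tau)$, and $p(x)\le p(\tau)e^{1-x/\tau}$ for $x\ge\tau$. As $F(x)\asymp\min(x,1)^a$,
$$e^{L/2}p(\tau)F(\tau/2)\le s\le1-s\le p(\tau)\sum_{j\ge0}e^{-j}F((j+2)\tau)\lesssim p(\tau)F(\tau/2).$$
Thus $L$ is bounded, which proves the claim.

*We now prove (5).* Let $\omega(v)=\min(|v|,v^2)$. For $y,z>0$ and $\theta\le1/2$,
$$\chi((1-\theta)y+\theta z)\lesssim\chi(y)+\omega(\theta(z-1)).\tag{15}$$
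If the argument on the left is at least $1/4$, this follows from three facts: $\omega(v+v')\le4\omega(v)+4\omega(v')$; $\omega(x-1)\lesssim\chi(x)$ for all $x>0$; and the reverse bound for $x\ge1/4$. Otherwise $y<1/2$, and the left side is at most $\log(2/y)\lesssim\chi(y)$.

By (14) and (15), it remains to show that the integrals of $\omega(\theta(z_j-1))$, weighted as in (14), are $O(\theta^{3/2}C(\tau))$. Where $z_2\le2$, all $z_j$ are bounded, so $\omega(\theta(z_j-1))\lesssim\theta^2\chi(z_j)$.

On $\Omega=\{z_2>2\}$, each term is $O(\theta^{3/2}z_2^{3/2})$. Assume that $\Omega$ is nonempty and let $y_*=\sup_\Omega(1-\tau)$. Then $1-R\le y_*/2$ on $\Omega$, and
$$\int_\Omega z_2^{3/2}\,ds\lesssim y_*^{3/2}\int_0^{y_*/2}y^{\beta-5/2}\,dy\lesssim y_*^\beta.$$
Finally, take $s\in\Omega$ and $y=1-\tau(s)$. Under the density $g$, the interval $(1-y,1)$ has probability $1-s\le F((1-y/2,1))$. Its probabilities under $g$ and under $F$ are thus both $O(y^\beta)$, and by (8) they differ by at least a constant times $y^\beta$. By (9), $C(\tau)\gtrsim y^\beta$. Hence $y_*^\beta\lesssim C(\tau)$, and (5) follows. ∎
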